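# Limit Laws for Nonconvex Definable Scenario Programs with Scalar or Quasi-concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the error made when a robust program is replaced by $n$ independently sampled constraints. The data, including the sampling density, are assumed to be definable in the real field with exponentiation and restricted analytic functions. We assume that either the uncertainty is scalar, or its density is comparable to a log-concave one and there are finitely many constraints, each quasi-concave in the uncertainty. No convexity, smoothness or nondegeneracy in the decision variable is required. We prove that, unless the scenario value is eventually constant, the number of scenarios needed to approach its limit, divided by its mean, converges in distribution. For subanalytic data, a bounded density of bounded support and a finite limit value, the error then has a limit law at a regularly varying rate of rational index. The limit laws of the sample size have increasing failure rate average, and they are dense in that class up to scale.

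**Keywords** Robust programming · Scenario approximation · Limit theorems · Nonconvex optimization · O-minimal structures

## 1 Introduction

A robust program imposes a constraint for almost every value of a random parameter. Its scenario approximation imposes it at $n$ sampled values only. Seri and Choirat [1] proved, without convexity, that this approximation is consistent. They pointed out that robust programming lacks the asymptotic theory that M-estimation supplies to stochastic programming. Their numerical example shows what is missing: an argument based on spacings predicts an error of order $n^{-1}\ln n$, whereas the simulations suggest $n^{-1}$. We ask whether the error of a nonconvex scenario program has an exact order and a limit distribution, and which distributions can occur.

Most of the literature provides inequalities. For the probability of constraint violation, see [2, 3]. The error in the optimal value is bounded in [4, 5] for convex programs and some extensions, and in [6] for nonconvex min-max problems. The theory of $\varepsilon$-nets [7] determines the required sample size up to a logarithmic factor. Limit distributions are known when a local model near the solution is postulated [8, 9], and for particular nonconvex problems, such as maximal spacings and covering radii [10, 11].

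We prove a limit theorem that needs no local model. It applies to definable programs in which the uncertainty is scalar, or is log-concave and enters each constraint quasi-concavely. The second case includes all polynomial programs that are affine in a Gaussian parameter, or in a parameter uniformly distributed on a polytope or an ellipsoid. The solution set may be singular and of any dimension, and no constraint qualification is needed. We also identify the closure of the set of limit laws, which turns out to be a classical family from reliability theory. We are not aware of comparable published results for a general class of nonconvex programs.

## 2 Preliminaries

In stochastic programming, limit laws for optimal values follow from the central limit theorem [12]; definability has recently been used there to bound rates [13]. A scenario program behaves differently. Its value is too low when the sample misses the entire violation set of some cheap decision. Without convexity this may be caused by a few scenarios in a small region, by a rare gap in one of very many regions, or by both together.

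Our proof separates these effects. We show that a bounded number of small regions can be inspected, one after another, so that the outcome is then almost determined. The regions and the outcome are given by formulas of bounded complexity, and such formulas cannot oscillate as the sample size grows.

Several ingredients come from other fields. The principle that coarse thresholds have local causes is due to Friedgut [14]. Lemma A.3 adapts the replacement of sunflowers by their kernels [15] and the duality between covers and spread measures [16]; see [17] for Vapnik–Chervonenkis (VC) classes. The second moment method for random coverings is classical [18].

Sections 3 and 4 describe the programs and their approximations. Section 5 states the results, Sect. 6 gives examples, and Sect. 7 concludes. The proofs are in Appendix A, and the auxiliary material is in Appendix B.

We write $\mathbb P$ for the law of one scenario, $\Pr$ and $\mathbb E$ for other probabilities and expectations, and $\Rightarrow$ for convergence in distribution. The variable $\mathcal E$ is exponential with mean one, and $[k]=\{1,\dots,k\}$. *Definable* means definable with parameters in $\mathbb R_{\mathrm{an,exp}}$, and *subanalytic* means globally subanalytic (see Appendix B).

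## 3 Description of the Problem

Let $\mathbf X\subseteq\mathbb R^p$, $h:\mathbf X\to\mathbb R$ and $f:\mathbf X\times\mathbb R^m\to\mathbb R$, and let $\mathbb P$ have a density $\rho$ on $\mathbb R^m$. The *violation set* of $x$ is $A(x):=\{y:f(x,y)>0\}$. Following [1], the robust program is

$$v:=\inf_{x\in\mathbf X_\infty}h(x),\qquad \mathbf X_\infty:=\{x\in\mathbf X:\mathbb P(A(x))=0\}. \tag{1}$$

Min-max games take this form after one variable is added.

Let $\psi$ be the probability density proportional to $(1+|y|)^{-m-1}$. For an invertible affine map $a$ of $\mathbb R^m$, let $\psi_a(y):=\psi(a^{-1}y)/|\det a|$.

**Definition 3.1** A set $P$ with $\mathbb P(P)>0$ is *$C$-thick*, with *frame* $a$, if $\rho\le C\,\mathbb P(P)\,\psi_a$ on $P$.

We use two hypotheses.

**(A1)** $\mathbf X$, $h$, $f$ and $\rho$ are definable.

**(A2)** At least one of the following holds.

- (i) $m=1$.
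- (ii) $C^{-1}\rho_0\le\rho\le C\rho_0$ for a constant $C$ and a log-concave density $\rho_0$. Moreover, $f=\max(f_1,\dots,f_k)$, where each $f_i$ is definable and quasi-concave in $y$.
- (iii) $A(x)=A_1(x)\cup\dots\cup A_k(x)$ for definable families $A_i$, and there is a constant $C$ such that every $A_i(x)$ is $\mathbb P$-null or $C$-thick.

**Remark 3.1** Hypothesis (A1) covers polynomial data and finite sets of integer decisions. It also covers the uniform density on a semialgebraic set and the Gaussian, exponential, gamma and beta densities. Hypothesis (A2) concerns only the dependence on $y$. Lemma A.2 reduces its first two cases to the third.

## 4 Approximation Schemes

Let $Y^{(1)},Y^{(2)},\dots$ be independent with law $\mathbb P$. The scenario program is

$$v_n:=\inf_{x\in\mathbf X_n}h(x),\qquad \mathbf X_n:=\{x\in\mathbf X:f(x,Y^{(i)})\le0,\ i\in[n]\}. \tag{2}$$

The values $v_n$ increase to a limit $\bar v\in[-\infty,+\infty]$, which is almost surely constant by the Hewitt–Savage law. Consistency means that $\bar v=v$. It holds, for instance, if $\mathbf X$ is compact, $\mathbf X_\infty\ne\varnothing$, and $h$ and $f(\cdot,y)$ are lower semi-continuous; compare [1, Corollary 5.2]. We state the results in terms of $\bar v$, so that consistency need not be assumed.

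We call the program *finitely convergent* if $\Pr\{v_n=\bar v\}>0$ for some $n$. Splitting the sample into blocks then shows that $\Pr\{v_n\ne\bar v\}$ decays exponentially. In the opposite case $\bar v>-\infty$, and we study the number of scenarios needed to reach the level $t<\bar v$:

$$N(t):=\min\{n\ge0:v_n\ge t\}.$$

We also consider the sampled chance-constrained program of [1, Eq. (10)] at level $1-r/n$, for a fixed integer $r\geq0$:

$$v_{n,r}:=\inf\bigl\{h(x):x\in\mathbf X,\ \#\{i\in[n]:f(x,Y^{(i)})>0\}\le r\bigr\}. \tag{3}$$

**Definition 4.1** A random variable $Z$ with values in $(0,\infty)$ has *increasing failure rate average* (IFRA) if $\Pr\{Z>s\}^{1/s}$ is nonincreasing in $s>0$. A positive function $g$ is *regularly varying with index* $-\xi$ if $g(us)/g(s)\to u^{-\xi}$ as $s\to\infty$, for every $u>0$.

## 5 Main Results

### 5.1 Existence of Limit Laws

The first theorem shows that a limit law always exists.

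**Theorem 5.1** *Assume (A1) and (A2), and suppose that the program is not finitely convergent. Then there are a definable function $\Lambda$, increasing to $+\infty$ as $t\uparrow\bar v$, and an IFRA variable $Z$ with mean one, such that*

$$\mathbb EN(t)\sim\Lambda(t)\qquad\text{and}\qquad\frac{N(t)}{\mathbb EN(t)}\Rightarrow Z\qquad(t\uparrow\bar v).$$

*All positive moments converge. Moreover, $n/\Lambda(v_n)\Rightarrow Z$ as $n\to\infty$.*

The next corollary puts the result in the usual form. Let $U$ be the inverse of $\Lambda$ near $\bar v$.

**Corollary 5.1** *Assume the hypotheses of Theorem 5.1.*

*(a) The limit $\gamma:=1+\lim_{s\to\infty}sU''(s)/U'(s)$ exists in $[-\infty,+\infty]$. If it is finite, then*

$$\frac{v_n-U(n)}{nU'(n)}\Rightarrow\frac{Z^{-\gamma}-1}{\gamma},$$

*where the right-hand side is read as $-\ln Z$ for $\gamma=0$.*

*(b) Suppose that the data are subanalytic, that $\rho$ is bounded and has bounded support, and that $\bar v$ is finite. Then $g:=\bar v-U$ is regularly varying with index $-\xi$ for a rational $\xi>0$, and*

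$$\frac{\bar v-v_n}{g(n)}\Rightarrow Z^{\xi}.$$

**Remark 5.1** (i) Let $V_*(t):=\inf\{\mathbb P(A(x)):h(x)<t\}$. Standard arguments [6, 7] place $\mathbb EN(t)$ between $1/V_*(t)$ and a multiple of $\ln(2/V_*(t))/V_*(t)$. Both orders occur, and so do intermediate ones (Sect. 6). Thus $V_*$ does not determine the normalization.

(ii) The variable $Z$ may be constant. The theorem is then a weak law of large numbers, and it does not describe the smaller fluctuations that [10, 11] obtain for their particular problems.

### 5.2 The Class of Limit Laws

Without convexity, the IFRA property is essentially the only restriction on $Z$, even when the rate is exactly $n^{-1}$.

**Theorem 5.2** *Let $Z$ be an IFRA variable with a definable distribution function. There is a definable program with $p=3$, $m=1$ and $\mathbb P$ uniform on $[0,1]$, such that $\bar v=v$ and $n(v-v_n)\Rightarrow Z$. Consequently, the limit laws in Theorem 5.1 form a weakly dense subset of the IFRA laws with mean one.*

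**Remark 5.2** Birnbaum, Esary and Marshall [19] introduced the IFRA class and showed that it is generated by the lifetimes of coherent systems of exponential components. That $Z$ belongs to this class is an instance of their principle. The new content of the two theorems is the existence of $Z$ and the converse.

### 5.3 Feasible Sets and Chance-Constrained Programs

Since no convexity is assumed, other quantities can be written as scenario values. Let $d_H$ denote the Hausdorff distance.

**Corollary 5.2** *Assume (A2), with subanalytic data and a bounded density of bounded support. Let $\mathbf X$ be compact, let $f$ be lower semi-continuous in $x$, and let $\mathbf X_\infty\neq\varnothing$. Then either $\mathbf X_n=\mathbf X_\infty$ eventually, almost surely, or*

$$d_H(\mathbf X_n,\mathbf X_\infty)/g(n)\Rightarrow Z^\xi$$

*for an IFRA variable $Z$, a rational $\xi>0$ and a function $g$ that is regularly varying with index $-\xi$.*

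**Corollary 5.3** *For every fixed $r$, Theorem 5.1 and Corollary 5.1 remain true when $v_n$ is replaced by $v_{n,r}$ throughout, including in the definitions of $\bar v$, $N(t)$ and finite convergence.*

**Remark 5.3** Corollary 5.2 gives the exact rate of the set convergence on which the consistency proof in [1] rests. If $h$ is lower semi-continuous, it can also be applied with $\{h\le v\}$ in place of $\mathbf X$. It then concerns a set that almost surely contains all scenario solutions and shrinks to the solution set of (1).

## 6 Examples

We first revisit the example of [1, Sect. 6]: uniform approximation of $\sin 2\pi y$ on $[0,1]$ by a cubic, with uniformly distributed scenarios. Here the limit can be computed. We use the alternation theorem and the de la Vallée Poussin formula [20].

Let $e(y)$ be the residual of the best cubic. By symmetry about $1/2$, this cubic is also the best quartic, so $e$ has at least six alternation points. Since $e'''$ has at most two zeros, $e'$ has at most four. Hence there are exactly six extremal points $0=z_0<\dots<z_5=1$, and $e'(0)\ne0$.

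The value $v_n$ is the maximum, over sample points $y_0<\dots<y_4$, of $|\sum_j(-1)^jw_je(y_j)|$. The weights $w_j$ are proportional to $\prod_{i\ne j}|y_i-y_j|^{-1}$ and sum to one. This expression tends to zero when two points merge, and it equals $v$ only at $(z_0,\dots,z_4)$ and $(z_1,\dots,z_5)$. Near the first tuple it falls short of $v$ by

$$\bigl(w_0|e'(0)|+o(1)\bigr)y_0+O\Bigl(\sum_{j=1}^4(y_j-z_j)^2\Bigr),$$

where the last term is nonnegative. The second tuple is symmetric. Since $n\min_i\min(Y^{(i)},1-Y^{(i)})\Rightarrow\mathcal E/2$, we get

$$n(v-v_n)\Rightarrow\tfrac12w_0|e'(0)|\,\mathcal E,$$

with $w_0$ evaluated at $(z_0,\dots,z_4)$. The coefficients reported in [1] give a constant of about $0.43$. This confirms the rate suggested by the simulations.

Nonconvex programs fill the range between $n^{-1}$ and $n^{-1}\ln n$. For the same sample, let $L_n:=\min(1/2,Y^{(1)},\dots,Y^{(n)})$. Let $S_n$ be the length of the longest open subinterval of $[1/2,1]$ without scenarios. Then (see [21])

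$$nL_n\Rightarrow\mathcal E,\qquad nS_n/\ln n\Rightarrow1. \tag{4}$$

Fix a rational $\theta\in(0,1]$. Maximize $x_1^{1-\theta}x_2^\theta$, subject to the intervals $(0,x_1)\subseteq[0,1/2]$ and $(x_3,x_3+x_2)\subseteq[1/2,1]$ containing no scenario. This program is semialgebraic, and its error is $L_n^{1-\theta}S_n^\theta$. The rate is therefore $n^{-1}(\ln n)^\theta$, and the limit is $\mathcal E^{1-\theta}$.

## 7 Concluding Remarks

Under (A1) and (A2), a scenario program is either finitely convergent or has a limit law, however degenerate it is in the decision variable. Up to scale and closure, these laws are the IFRA distributions.

We have not shown that (A2) can be dropped; it excludes, for instance, violation sets that are arbitrarily thin curved shells. We also make no claim about the limit law of an individual minimizer or about dependent scenarios.

## Appendix A: Proofs

The letter $C$ denotes constants that may change from line to line. Let $\mathbf G$ be the group of invertible affine maps $a(y)=Ly+c$. Its left Haar measure is $|\det L|^{-m-1}\,dL\,dc$. Let $\|a\|$ be the operator norm of the associated $(m+1)\times(m+1)$ matrix, and let $\mathbf G_R:=\{a:\|a\|,\|a^{-1}\|\le R\}$.

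**Lemma A.1** *Let $R\ge1$ and $0<\theta\le1$.*

*(a) If $a^{-1}a'\in\mathbf G_R$, then $\psi_{a'}\le CR^C\psi_a$.*

*(b) $\mathbf G_R$ is covered by $CR^C$ left translates of $\mathbf G_2$.*

*(c) Let $P,P'$ be $C_0$-thick with frames $a,a'$. If $\mathbb P(P\cap P')\ge\theta\max(\mathbb P(P),\mathbb P(P'))$, then $a^{-1}a'\in\mathbf G_{C\theta^{-C}}$.*

*The constants depend only on $m$ and $C_0$.*

*Proof* Part (a) follows from the formula for $\psi$.

For (b), take a maximal family of disjoint sets $b\mathbf G_{\sqrt2}$ with $b\in\mathbf G_R$. They lie in $\mathbf G_{2R}$, whose Haar measure is at most $CR^C$. By maximality, the sets $b\mathbf G_2$ cover $\mathbf G_R$.

For (c), put $b:=a^{-1}a'$. Thickness gives $\int\min(\psi,\psi_b)\ge\theta/C_0$. Let $B$ be a centered ball of radius $R=C/\theta$, outside which $\psi$ has mass at most $\theta/(4C_0)$. Since $\psi$ is bounded, the convex set $B\cap bB$ has volume at least $\theta/C$. It therefore contains a ball of radius $\theta R^{1-m}/C$. This ball lies in $B$ and is mapped into $B$ by $b^{-1}$, so $\|b^{-1}\|\le C\theta^{-C}$. The bound for $\|b\|$ follows by symmetry. □

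**Lemma A.2** *Assume (A1) and (A2). After a definable change of the variable $y$ in case (i), case (iii) holds. Moreover, there are a constant $C_0$ and definable families $P_1(x),\dots,P_k(x)$ with the following property. If $\mathbb P(A(x))>0$, these sets are disjoint $C_0$-thick subsets of $A(x)$, they have definable frames, and they cover $A(x)$ up to a null set.*

*Proof* Log-concave densities with mean zero and identity covariance are bounded by $Ce^{-|y|/C}$, with $C$ depending only on $m$ [22, Theorem 2]. In case (ii), apply this to $\rho_0$ conditioned on the convex set $\{f_i(x,\cdot)>0\}$. This gives (iii).

In case (i), Lemma B.2(b) gives a definable $F$ such that $|F'|/\rho$ is bounded above and below on $\{\rho>0\}$, outside finitely many points. On each of finitely many intervals, $F$ is strictly monotone and bounded. By changing signs and adding constants, we make their images consecutive. Then $Y$ is almost surely a definable function of $F(Y)$, whose density is comparable to a uniform one. The violation sets are unions of boundedly many intervals, so the previous argument applies.

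Now fix $x$, discard the null sets $A_i$, and order the others by increasing probability. Suppose that $A_1\cup\dots\cup A_i$ has been partitioned into at most $i$ thick pieces. Let $B:=A_{i+1}\setminus(A_1\cup\dots\cup A_i)$. If $\mathbb P(B)\ge\mathbb P(A_{i+1})/2$, then $B$ is thick and becomes a new piece. Otherwise some existing piece $P$ satisfies

$$\mathbb P(A_{i+1})/(2k)\le\mathbb P(P\cap A_{i+1})\le\mathbb P(P)\le k\,\mathbb P(A_{i+1}).$$

By Lemma A.1(c) and (a), $P\cup B$ is thick with the frame of $P$, and it replaces $P$. At the end, bisect pieces by hyperplanes until there are exactly $k$. All thickness constants are independent of $x$.

The pieces are Boolean combinations of the $A_i(x)$ and of at most $k$ half-spaces, so they belong to one definable family. On this family, $\mathbb P$ is within a factor two of a definable function, by Lemma B.2(a). After the constant is enlarged, the required properties thus follow from a definable condition that can be satisfied for each $x$. Definable choice completes the proof. □

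The next lemma gives a definable test that separates sets with a cheap cover from sets that carry a well-spread measure. For $u\in\mathbf U^k$ and $I\subseteq[k]$, we write $u_I:=(u_i)_{i\in I}$.

**Lemma A.3** *Let $\nu$ be a measure with a finite definable density on a definable set $\mathbf U$. Let $\mathcal F_z\subseteq\mathbf U^k$ be a definable family, and let $0<\delta<1$. There is a definable set $S$ of parameters such that:*

*(a) if $z\in S$, there are Borel sets $B_I\subseteq\mathbf U^I$, for $\varnothing\ne I\subseteq[k]$, such that $\sum_I\nu^I(B_I)\le\delta$ and every $u\in\mathcal F_z$ has $u_I\in B_I$ for some $I$;*

*(b) if $z\notin S$, there is a probability measure on $\mathcal F_z$ whose $I$-marginal is at most $C\nu^I$ for every $I$.*

*The constant $C$ depends only on $k$ and $\delta$.*

*Proof* We use induction on $k$. Go through the nonempty proper subsets $I$ of $[k]$ in order of nonincreasing cardinality; there are none if $k=1$. We maintain a definable remainder $\mathcal R$, initially $\mathcal F_z$.

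At step $I$, consider the fiber of $\mathcal R$ over each $u_I$. By Lemma B.2(a), there is a set $\mathcal K_I\subseteq\mathbf U^I$, definable jointly in $z$, that contains every $u_I$ whose fiber has measure at least 2, and none whose fiber has measure less than 1. Delete the fibers over $\mathcal K_I$ from $\mathcal R$.

For $u_I\in\mathcal K_I$, take a part of the deleted fiber with measure in $[1/2,\infty)$. This can be done measurably, using a fixed exhaustion by sets of finite measure. Normalize $\nu^{[k]\setminus I}$ on this part. For $J\subseteq[k]\setminus I$, the $J$-marginal of the resulting probability is at most $4\nu^J$. This is clear if $J=\varnothing$ or $I\cup J=[k]$. Otherwise $I\cup J$ was treated earlier, so the remaining fibers over $u_{I\cup J}$ have measure less than 2.

Apply the induction hypothesis to each $\mathcal K_I$, with $2^{-k}\delta$ in place of $\delta$. If some $\mathcal K_I$ falls under (b), draw $u_I$ from its measure and the other coordinates from the probability just constructed. This gives (b) for $\mathcal F_z$.

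Otherwise consider the final remainder. By Lemma B.2(a), we can choose definably a true statement among $\nu^k(\mathcal R)\ge2^{-k-1}\delta$ and $\nu^k(\mathcal R)\le2^{-k}\delta$. In the first case, normalize $\nu^k$ on a part of $\mathcal R$ with finite measure at least $2^{-k-2}\delta$. This gives (b), since all fibers have measure less than 2. In the second case, $B_{[k]}:=\mathcal R$ and the covers of the sets $\mathcal K_I$ give (a). □

To set up the main induction, we define a *system of order $k$*. It consists of the following objects, all definable in a parameter $z\in\mathbf Z$:

- a number $\lambda>0$, which defines the measure $\mu:=\lambda\mathbb P$;
- a set $D\subseteq\mathbb R^m$, with $\sup_z\mu(D)<\infty$;
- a set $K$ of *members*, and a set $A(x)\subseteq\mathbb R^m$ for each $x\in K$;
- disjoint $C_0$-thick *pieces* $P_1(x),\dots,P_k(x)\subseteq A(x)$, with frames $a_i(x)$, that cover $A(x)\setminus D$ up to a null set.

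The constant $C_0$ does not depend on $z$ or $x$. Consider a Poisson process with intensity $s\mu$ outside $D$ and with no points in $D$. A member $x$ *survives at intensity $s$* if the process has no point in $A(x)$. Let $q_z(s)$ be the probability that some member survives.

**Lemma A.4** *Consider a system of order $k\ge1$, and let $0<\epsilon<1/2$. There are a definable set $\mathbf Z_0\subseteq\mathbf Z$ and a definable family of sets $E_z\subseteq\mathbb R^m$, $z\in\mathbf Z_0$, with $\sup_z\mu(E_z)<\infty$, such that:*

*(a) if $z\in\mathbf Z_0$, the probability that some member having no piece contained in $E_z$ survives at intensity $1+\epsilon$ is at most $\epsilon$;*

*(b) if $z\notin\mathbf Z_0$, then $q_z(1-\epsilon)\ge1-\epsilon$.*

*Proof* *Step 1: the test.* Put $\eta:=\epsilon/5$. By Lemma B.2(a), there are definable functions $\ell_i(x)$ within a factor $e^\eta$ of $\mu(P_i(x))$. We label the piece $P_i(x)$ by the element $u_i(x):=(a_i(x),\ell_i(x))$ of the group $\mathbf U:=\mathbf G\times(0,\infty)$.

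Let $Q:=\mathbf G_2\times[e^{-\eta},e^\eta]$, so that $Q^{-1}=Q$. Normalize the left Haar measure $db$ of $\mathbf U$ so that $Q$ has mass one. For $b=(a,\ell)$, write $|b|:=\ell$, and define

$$\nu(db):=e^{-|b|}\,db,\qquad E(b):=\{y:\lambda\rho(y)\le C_1|b|\psi_a(y)\}.$$

Then $\mu(E(b))\le C_1|b|$. By thickness and Lemma A.1(a), we can fix $C_1$ so that

$$u_i(x)\in bQ^3\quad\text{implies}\quad P_i(x)\subseteq E(b). \tag{5}$$

Also, if $u_i(x)\in bQ$, then $\mu(P_i(x))$ is within a factor $e^{2\eta}$ of $|b|$.

We shall choose $\delta$ and then an integer $M$. A *list* is a tuple $\beta=(b_1,\dots,b_M)\in\mathbf U^M$ with all $|b_j|\le M$. Let $E(\beta):=\bigcup_jE(b_j)$, and let $K(\beta)$ be the set of members with no piece contained in $E(\beta)$. Apply Lemma A.3 to

$$\mathcal F_{z,\beta}:=\bigcup_{x\in K(\beta)}\ \prod_{i=1}^ku_i(x)Q.$$

Let $\mathbf Z_0$ consist of those $z$ for which $(z,\beta)\in S$ for some list $\beta$. Choose such a list definably, and put $E_z:=E(\beta)$. Then $\mu(E_z)\le C_1M^2$. None of the constants below depends on $z$ or $M$.

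*Step 2: proof of (a).* Call $b\in\mathbf U^I$ *vacant* if there is $x\in K$ such that, for all $i\in I$, $u_i(x)\in b_iQ$ and the process has no point in $P_i(x)$. Put $L:=\sum_{i\in I}|b_i|$. The union of these pieces has measure at least $e^{-2\eta}L$, and it lies in $\bigcup_iE(b_i)$, which has measure at most $C_1L$. Such unions form a definable family, hence a VC class.

Our process is the unrestricted Poisson process conditioned to have no point in $D$. Lemma B.3 therefore gives

$$\Pr\{b\text{ is vacant}\}\le e^{(1+\epsilon)\mu(D)}\,C(1+L)^C\exp\bigl(-(1+\epsilon)e^{-2\eta}L\bigr)\le C_2e^{-L},$$

because $(1+\epsilon)e^{-2\eta}>1$. Hence the total Haar measure of the vacant points in the sets $B_I$ has mean at most $C_2\delta$.

Suppose that $x\in K(\beta)$ survives. The box $\prod_iu_i(x)Q$ is covered in the sense of Lemma A.3(a). Thus, for some $I$, the set $B_I\cap\prod_{i\in I}u_i(x)Q$ has Haar measure at least $2^{-k}$. All its points are vacant. By Markov's inequality, the probability in (a) is at most $2^kC_2\delta$. We fix $\delta$ so that this is at most $\epsilon$.

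*Step 3: a diffuse measure.* Let $z\notin\mathbf Z_0$. For every list $\beta$, Lemma A.3(b) gives a measure on $\mathcal F_{z,\beta}$. Map each point definably to a member of $K(\beta)$ whose box contains it. Since $\nu(bQ^2)\le C\exp(-e^{-2\eta}|b|)$, the image $\pi$ is a probability on $K(\beta)$ with

$$\pi\{x:u_i(x)\in b_iQ\text{ for all }i\in I\}\le C_3\exp\Bigl(-e^{-2\eta}\sum_{i\in I}|b_i|\Bigr) \tag{6}$$

for all $I$ and all $b\in\mathbf U^I$.

Let $H$ be a large integer. Call $b\in\mathbf U$ *heavy* for $\pi$ if $\pi\{u_i\in bQ\}\ge1/H$ for some $i$. Take a maximal family of heavy points $b_j$ with disjoint sets $b_jQ$, and call them *centers*. There are at most $kH$ centers, and $|b_j|\le2\ln(C_3H)$ by (6). Every heavy $b$ satisfies $bQ\subseteq b_jQ^3$ for some center $b_j$.

Take $M\ge\max(kH^2,2\ln(C_3H))$. Construct $\pi_1,\dots,\pi_H$ successively, each time with a list that includes all earlier centers. By (5), if $b$ is heavy for one of these measures, all later ones vanish on every set $\{u_i\in bQ\}$. Hence their average $\bar\pi$ satisfies (6), and

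$$\bar\pi\{u_i\in bQ\}\le2/H\qquad\text{for all }i\text{ and }b. \tag{7}$$

*Step 4: overlaps.* Let $x,x'$ be independent with law $\bar\pi$, and let

$$O:=\sum_{i,j}\mu\bigl(P_i(x)\cap P_j(x')\bigr).$$

Put $\kappa:=e^{-4\eta}>1-\epsilon$. By (6),

$$\bar\pi\Bigl\{u_i\in b_iQ\text{ for all }i\in I,\ \sum_{i\in I}\mu(P_i)\ge s\Bigr\}\le C_3e^{-\kappa s}. \tag{8}$$

Let $0<\theta\le1\le s$. Call a piece of $x$ and a piece of $x'$ *linked* if their intersection has measure at least $\theta$. Lemma A.1(b) and (c) imply the following.

> $(*)$ Given $x'$, there are at most $C(s/\theta)^C$ translates $bQ$ whose union contains $u_i(x)$ whenever $P_i(x)$ is linked to a piece of $x'$ and both pieces have measure at most $s$.

Let $\Omega_s$ be the event that some linked pair includes a piece of measure greater than $s$. At the cost of a factor two, we may suppose that the larger piece of the pair belongs to $x$. Its measure lies in $(s+j,s+j+1]$ for an integer $j\ge0$. Applying $(*)$ and (8) for each $j$ and summing, we obtain

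$$\Pr(\Omega_s)\le C(s/\theta)^Ce^{-\kappa s}.$$

First take $\theta=1$, and suppose that $O\ge s>k^2$ while $\Omega_s$ fails. Let $I$ index the linked pieces of $x$. The pieces of $x'$ are disjoint, so $\sum_{i\in I}\mu(P_i(x))\ge s-k^2$. By $(*)$, (8) and the bound on $\Pr(\Omega_s)$,

$$\Pr\{O\ge s\}\le Cs^Ce^{-\kappa s}. \tag{9}$$

Next take any $\theta$. If $O\ge k^2\theta$, some pair is linked. By $(*)$ and (7),

$$\Pr\{O\ge k^2\theta\}\le C(s/\theta)^C\bigl(e^{-\kappa s}+1/H\bigr). \tag{10}$$

The constants in (9) and (10) do not depend on $H$. By (10), $O\to0$ in probability as $H\to\infty$, uniformly in $z$. By (9), $e^{(1-\epsilon)O}$ is uniformly integrable. We fix $H$, and with it $M$, so that $\mathbb Ee^{(1-\epsilon)O}\le1+\epsilon$.

*Step 5: proof of (b).* At intensity $1-\epsilon$, let

$$W:=\int\mathbf 1\{x\text{ survives}\}\,e^{(1-\epsilon)\mu(A(x)\setminus D)}\,\bar\pi(dx).$$

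Then $\mathbb EW=1$, and

$$\mathbb EW^2=\iint e^{(1-\epsilon)\mu((A(x)\cap A(x'))\setminus D)}\,\bar\pi(dx)\,\bar\pi(dx')\le1+\epsilon.$$

By the Cauchy–Schwarz inequality, $\Pr\{W>0\}\ge1/(1+\epsilon)\ge1-\epsilon$. □

**Proposition A.1** *For every system and every $0<\epsilon<1/2$, there is a definable function $\tilde q:\mathbf Z\to[0,1]$ such that*

$$q_z(1+\epsilon)-\epsilon\le\tilde q(z)\le q_z(1-\epsilon)+\epsilon\qquad\text{for all }z.$$

*Proof* We use induction on the order. For order zero, each given member survives almost surely, so $q_z(s)=\mathbf 1\{K\ne\varnothing\}$.

Let $k\ge1$ and apply Lemma A.4. Outside $\mathbf Z_0$ take $\tilde q:=1$. For $z\in\mathbf Z_0$ and a tuple $\omega=(y_1,\dots,y_j)$, we define a new system with parameter $(z,\omega)$. Its members are those $x\in K$ that have a piece contained in $E_z$ and for which $A(x)$ contains no point of $\omega$. We delete the first such piece and replace $D$ by $D\cup E_z$. For each $j$, this is a system of order $k-1$. Denote its survival probability by $q'_{z,\omega}$.

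Let $\Pi$ be a Poisson process with intensity $\mu$ on $E_z\setminus D$. Adding points can only prevent survival, so Lemma A.4(a) gives

$$q_z(1+\epsilon)-\epsilon\le\mathbb E\,q'_{z,\Pi}(1+\epsilon),\qquad\mathbb E\,q'_{z,\Pi}(1-\epsilon)\le q_z(1-\epsilon).$$

Since $\mu(E_z)$ is bounded, there is $J$ with $\Pr\{\#\Pi>J\}\le\epsilon$ for all $z$. The induction hypothesis gives definable approximations $\tilde q_j(z,\omega)$ for $j\le J$. By Lemma B.2(a) and the boundedness of $\mu(E_z)$, the function

$$e^{-\mu(E_z\setminus D)}\sum_{j=0}^J\frac1{j!}\int_{(E_z\setminus D)^j}\tilde q_j(z,\omega)\,\mu^j(d\omega)$$

is uniformly within $\epsilon$ of a definable function with values in $[0,1]$. This proves the assertion with additive error $4\epsilon$. It remains to replace $\epsilon$ by $\epsilon/4$. □

*Proof of Theorem 5.1* Put $Q_n(t):=\Pr\{N(t)>n\}=\Pr\{v_n<t\}$. The program is not finitely convergent, so $Q_n(t)\to1$ as $t\uparrow\bar v$, for each $n$.

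If $n\ge2$ scenarios give a value below $t$, then so do any $n-1$ of them. The Loomis–Whitney inequality for product probability measures [23] yields $Q_n\le Q_{n-1}^{n/(n-1)}$. Therefore

$$Q_n(t)^{1/n}\ \text{ is nonincreasing in }n\ge1. \tag{11}$$

Let $n_0(t)$ be the least $n$ with $Q_n(t)\le1/2$. It is finite and tends to infinity. By (11),

$$Q_n\ge2^{-n/(n_0-1)}\quad(n<n_0),\qquad Q_n\le2^{-n/n_0}\quad(n\ge n_0).$$

Thus $N(t)/n_0(t)$ is tight in $(0,\infty)$ as $t\uparrow\bar v$, and it has uniformly exponential tails.

Let the scenarios arrive at the times of an independent Poisson process of rate one. Let $T(t)$ be the arrival time of scenario number $N(t)$. Then $T(t)/N(t)\to1$ in probability.

Consider the parameters $z=(t,\lambda)$ with $t<\bar v$, and put $K:=\{h<t\}$ and $D:=\varnothing$. Every $x\in K$ has $\mathbb P(A(x))>0$, since otherwise $\bar v\le h(x)$. By Lemma A.2 we obtain a system, and $q_z(s)=\Pr\{T(t)>s\lambda\}$. Let $\tilde q_\epsilon(t,\lambda)$ be given by Proposition A.1, and put

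$$\Lambda_0(t):=\sup\{\lambda:\tilde q_{1/10}(t,\lambda)\ge1/2\}.$$

This function is definable. By tightness, $\Lambda_0/n_0$ is bounded away from zero and infinity near $\bar v$.

For fixed $s$ and $\epsilon$, the bounded definable function $\tilde q_\epsilon(t,s\Lambda_0(t))$ has a limit as $t\uparrow\bar v$. Hence

$$\limsup_{t\uparrow\bar v}\Pr\Bigl\{\frac{T(t)}{\Lambda_0(t)}>(1+\epsilon)s\Bigr\}\le\liminf_{t\uparrow\bar v}\Pr\Bigl\{\frac{T(t)}{\Lambda_0(t)}>(1-\epsilon)s\Bigr\}+2\epsilon.$$

Letting $\epsilon\downarrow0$ shows that any two subsequential limits of $T/\Lambda_0$ agree at their common continuity points. So $T/\Lambda_0$, and with it $N/\Lambda_0$, converges in distribution to a variable $Z_0$ with values in $(0,\infty)$. The exponential tails give convergence of moments, and (11) shows that $Z_0$ is IFRA. We set $\Lambda:=(\mathbb EZ_0)\Lambda_0$ and $Z:=Z_0/\mathbb EZ_0$.

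The function $\Lambda$ is definable and tends to infinity, so it is continuous and strictly increasing near $\bar v$. If $\Lambda(t_n)=n/s$, then

$$\Pr\{v_n<t_n\}=\Pr\{N(t_n)>s\Lambda(t_n)\}\to\Pr\{Z>s\}$$

at every continuity point $s$. This is the last assertion. □

*Proof of Corollary 5.1* For large $n$, write $v_n=U(n/Z_n)$, where $Z_n:=n/\Lambda(v_n)\Rightarrow Z$.

(a) The definable function $U$ is eventually twice continuously differentiable with $U'>0$, and $sU''/U'$ is eventually monotone. So $\gamma$ exists. If it is finite, integration gives $U'(nu)/U'(n)\to u^{\gamma-1}$. A second integration gives

$$\frac{U(nu)-U(n)}{nU'(n)}\to\frac{u^\gamma-1}{\gamma},$$

locally uniformly in $u>0$. Substitute $u=1/Z_n$.

(b) Since $Q_n(t)\ge(1-V_*(t))^n$, we have $V_*(t)>0$ and $\mathbb EN(t)\ge1/V_*(t)$. Lemma B.3 gives $\Pr\{T(t)>\lambda\}\le C(1+\lambda)^Ce^{-\lambda V_*(t)}$. Therefore $\Lambda\le C\ln(2/V_*)/V_*$ near $\bar v$. It follows that $V_*\to0$ and $\ln\Lambda\sim-\ln V_*$.

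After rescaling, $\rho$ is supported in $[0,1]^m$. Let $\varphi_m(x,y):=\mathbf 1\{y\in A(x)\}\rho(y)/\sup\rho$, and for $j=m,\dots,1$ let

$$\varphi_{j-1}:=\sup_{s>0}\,s\cdot\operatorname{length}\{y_j\in[0,1]:\varphi_j>s\}.$$

These functions are subanalytic, because each length is a sum of boundedly many differences of endpoints. For $0<\theta<1$,

$$\varphi_{j-1}\le\int_0^1\varphi_j\,dy_j,\qquad\int_0^1\varphi_j^\theta\,dy_j\le\int_0^\infty\theta s^{\theta-1}\min(1,\varphi_{j-1}/s)\,ds=\frac{\varphi_{j-1}^\theta}{1-\theta}.$$

As $\varphi_m\le\varphi_m^\theta$, we obtain

$$\varphi_0(x)\le\mathbb P(A(x))/\sup\rho\le(1-\theta)^{-m}\varphi_0(x)^\theta.$$

The function $\tau\mapsto\inf\{\varphi_0(x):h(x)<\bar v-\tau\}$ is thus subanalytic and positive, and it tends to zero with $\tau$. It is therefore asymptotic to $c\tau^{1/\xi}$ for some $c>0$ and a rational $\xi>0$. Letting $\theta\uparrow1$ gives $\ln V_*(\bar v-\tau)\sim\xi^{-1}\ln\tau$, and so $\ln g(s)/\ln s\to-\xi$.

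The definable function $sg'(s)/g(s)$ has a limit, which must be $-\xi$ by l'Hôpital's rule. Hence $g(us)/g(s)\to u^{-\xi}$ locally uniformly, and $g(n/Z_n)/g(n)\Rightarrow Z^\xi$. □

*Proof of Theorem 5.2* Write $\Pr\{Z>s\}=e^{-s\phi(s)}$, where $\phi:(0,\infty)\to[0,\infty]$ is definable and nondecreasing. Take $x=(\tau,\sigma,w)$, $h(x):=-\tau$, and let $f(x,\cdot)$ be the indicator of

$$A(x):=\bigl(0,\tau\phi(\sigma)\bigr)\cup\bigl(w,\ w+\tau\ln(1/\tau)/\sigma\bigr),$$

with $\tau\ln(1/\tau):=0$ at $\tau=0$. The set $\mathbf X$ is given by

$$0\le\tau\le1/e,\quad\sigma>0,\quad\phi(\sigma)<\infty,\quad\tau\phi(\sigma)\le1/2,\quad1/2\le w\le1-\tau\ln(1/\tau)/\sigma.$$

Clearly $v=0$. With the notation of Sect. 6, a level $\tau\in(0,1/e]$ is feasible in (2) if and only if

$$\tau\,\phi\bigl(\tau\ln(1/\tau)/S_n\bigr)\le L_n,$$

and all smaller levels are then feasible too. Take $\tau=s/n$. By (4), the argument of $\phi$ tends to $s$ in probability. At every continuity point $s$ of $\phi$, the probability of feasibility thus tends to $\Pr\{\mathcal E\ge s\phi(s)\}=\Pr\{Z>s\}$. Hence $-nv_n\Rightarrow Z$, and the limit in Theorem 5.1 is $Z/\mathbb EZ$.

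For an arbitrary IFRA law, approximate $\phi$ at its continuity points by right-continuous nondecreasing step functions with finitely many steps. These are definable, and the corresponding laws converge weakly. Their means converge as well, since the IFRA property gives uniformly exponential tails. □

*Proof of Corollary 5.2* The sets $\mathbf X_n$ are compact and decreasing. Almost surely they contain a fixed countable dense subset of $\mathbf X_\infty$, and hence all of $\mathbf X_\infty$. By lower semi-continuity, each $x\in\mathbf X\setminus\mathbf X_\infty$ has a neighborhood $B$ in $\mathbf X$ with $\mathbb P\{y:\inf_Bf(\cdot,y)>0\}>0$. Countably many such neighborhoods cover $\mathbf X\setminus\mathbf X_\infty$. Thus $\bigcap_n\mathbf X_n=\mathbf X_\infty$ and $d_H(\mathbf X_n,\mathbf X_\infty)\to0$, almost surely.

The set $\mathbf X_\infty$ is subanalytic, because $\mathbb P(A(x))=0$ exactly when $A(x)\cap\{\rho>0\}$ has empty interior. For the cost $h:=-d(\cdot,\mathbf X_\infty)$, we have $v_n=-d_H(\mathbf X_n,\mathbf X_\infty)$ and $\bar v=0$. This program is either finitely convergent or covered by Corollary 5.1(b). □

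*Proof of Corollary 5.3* Add decision variables $w_1,\dots,w_r\in\mathbb R^m$, and replace $A(x)$ by $A(x)\setminus\{w_1,\dots,w_r\}$. The scenarios are almost surely distinct, so the new scenario value is $v_{n,r}$. The construction preserves definability, subanalyticity, and cases (i) and (iii) of (A2). Case (ii) implies case (iii) by Lemma A.2. □

## Appendix B: Some Mathematical Concepts

### B.1 Definable Sets

Consider the graphs of polynomials, of the exponential function, and of restrictions to closed cubes of functions analytic in a neighborhood of the cube. The *definable* sets are obtained from these by finitely many products, Boolean operations and coordinate projections. The *subanalytic* sets are obtained in the same way without the exponential function. A function or a family of sets has either property if its graph does.

We use the following facts; see [24, 25].

**(F1)** Both classes are o-minimal. In particular:

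- Their sets are Borel and admit finite smooth cell decompositions.
- The members of a family of subsets of $\mathbb R$ are unions of boundedly many intervals and points.
- Functions of one variable are piecewise smooth and monotone.
- Maps do not increase dimension.
- Families of nonempty sets admit selections in the same class (*definable choice*).
- Families of sets have finite VC dimension.

**(F2)** Every definable function is a finite composition of subanalytic functions, $\exp$ and $\ln$, with $\ln$ extended by zero. This follows from the quantifier elimination and the piecewise representation by terms in [26].

**(F3)** A positive subanalytic function of $\tau$ is asymptotic to $c\tau^b$ as $\tau\downarrow0$, with $b$ rational. For a subanalytic function $\beta(z,s)$ there is $R$ such that, for each $z$, $|\beta(z,s)|<s^R$ for all large $s$.

### B.2 Integrals of Definable Functions

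Parametric integrals of subanalytic functions are definable [27]. Our integrands contain exponentials, and we need an approximate version of this fact. Its proof adds parameters to the method of asymptotic integration in Hardy fields of finite rank [28]. We begin with a standard consequence of (F3).

**Lemma B.1** *For $R\ge2$, let $\mathbf T_R:=\{s\in\mathbb R^J:s_1\ge R,\ s_{i+1}\ge s_i^R\text{ for }i<J\}$. Every subanalytic subset of $\mathbb R^J$ with empty interior misses some $\mathbf T_R$.*

*Proof* We prove two claims by induction on $J$.

- (a) Every subanalytic set contains or misses some $\mathbf T_R$. It contains one if all its fibers in the last variable are unbounded above.
- (b) Every subanalytic function $\beta$ satisfies $|\beta|<s_J^R$ on $\mathbf T_R$ for some $R$.

Claim (a) is clear for $J=1$, and (a) implies (b) by (F3). To get (a) in dimension $J+1$, apply (b) to the largest boundary point of the fiber, taken to be zero if there is none. Then apply (a) to the set of points whose fiber is unbounded above. The lemma follows, since $\mathbf T_R$ has interior points. □

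**Lemma B.2** *Let $g(z,y)\in[0,\infty]$ be definable, with $y\in\mathbb R^m$.*

*(a) For each $\delta>0$ there is a definable $G$ with $e^{-\delta}G(z)\le\int g(z,y)\,dy\le e^\delta G(z)$ for all $z$.*

*(b) If $m=1$ and $g$ is finite, there are a definable $F$ and a constant $C$ such that $g/C\le|\partial_yF|\le Cg$ outside a definable set with finite fibers over $z$.*

*Proof* We first deduce (a) from (b). By Tonelli's theorem we may take $m=1$. The parameters for which $g(z,\cdot)$ is infinite on an interval form a definable set, so we may suppose that $g$ is finite. Partition $\{g>0\}$ into finitely many definable sets on which $g/|\partial_yF|$ is constant up to a factor $e^\delta$. The integral of $|\partial_yF|$ over a fiber of such a set is definable, because it is a sum of boundedly many increments of $F$. This proves (a).

In proving (b), we discard definable sets with finite fibers without comment. All the functions involved are then smooth in $y$ on each of boundedly many intervals in each fiber. Call a definable set *solved* if a suitable $F$ exists on it. Finite unions of solved sets are solved, and so is $\{g=0\}$.

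Put $S_0:=\{g>0\}$, $y_0:=y$ and $g_0:=g$. Suppose that the complement of $S_j$ is solved, and that $|g_j\,\partial_yy_j|/g\in[2^{-j},2^j]$ on $S_j$. Let a prime denote $d/dy_j$. Where $g_j'=0$, take $F=y_jg_j$. Elsewhere put $\sigma_j:=g_j/g_j'$ and distinguish three cases.

- If $-1/2<\sigma_j'\le2$, take $F=g_j\sigma_j$. Then $F'=g_j(1+\sigma_j')$.
- On a maximal interval where $|\sigma_j'|>2$, let $\theta$ be the limit of $y_j$ at the end where $|\sigma_j|$ is smallest. It is finite, and $|y_j-\theta|\le|\sigma_j|/2$. Take $F=(y_j-\theta)g_j$. Then $F'/g_j\in[1/2,3/2]$.
- The remaining set, where $-2\le\sigma_j'\le-1/2$, is $S_{j+1}$. On it put $y_{j+1}:=\ln|\sigma_j|$ and $g_{j+1}:=g_j\sigma_j$.

Since $g_{j+1}\,dy_{j+1}=\sigma_j'g_j\,dy_j$, the construction can be continued. Moreover,

$$\Bigl|\frac{d\ln|g_{j+1}|}{dy_{j+1}}\Bigr|=\Bigl|1+\frac1{\sigma_j'}\Bigr|\le1, \tag{12}$$

so that $|\sigma_{j+1}|\ge1$ wherever it is defined. It remains to show that some $S_J$ is solved.

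Let $w(z,y)\in\mathbb R^d$ list the coordinates and all intermediate functions in a representation of $g$ given by (F2). The subanalytic functions of $w$ are closed under $\partial_y$. This follows by induction along the composition, using the chain rule. For a subanalytic outer function we use its differential along the cells of a smooth cell decomposition, since the inner curve stays locally in one cell. Consequently, all $g_j$, $\sigma_j$ and $\partial_yy_j$ are subanalytic functions of the same map $w$.

Take $J:=2d+1$, and let $y,\tilde y$ lie in one interval of a fiber of $S_J$. Put $\Delta_j:=|y_j(\tilde y)-y_j(y)|$. For $1\le j<J$, the bounds $|\sigma_j'|\le2$ and $|\sigma_j|\ge1$ give

$$2\Delta_j\ge|\sigma_j(\tilde y)-\sigma_j(y)|\ge e^{\Delta_{j+1}}-1. \tag{13}$$

The vector $(e^{\Delta_J},\dots,e^{\Delta_1})$ is a subanalytic function of $(w(z,y),w(z,\tilde y))\in\mathbb R^{2d}$. It thus lies in a fixed subanalytic set with empty interior, which misses some $\mathbf T_R$ by Lemma B.1. By (13), the vector belongs to $\mathbf T_R$ as soon as $\Delta_J$ exceeds a constant depending only on $R$. Hence $\Delta_J$ is uniformly bounded.

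By (12), $|g_J|$ therefore varies by a bounded factor on each interval. We solve $S_J$ by taking $F$ to be $y_J$ times the supremum of $|g_J|$ over the interval. □

### B.3 Empty Sets in a Poisson Sample

The last lemma is a Poisson form of the classical double-sample bound [7].

**Lemma B.3** *Let $\Pi$ be a Poisson process whose intensity $\mu$ is atomless and has total mass $M$. Consider a definable family of VC dimension at most $d$. The probability that $\Pi$ misses some set of the family with measure at least $\ell$ is at most $C_d(1+\ell)^d(1+M)^de^{-\ell}$.*

*Proof* Add an independent Poisson process with intensity $(1+\ell)\mu$. Suppose that $\Pi$ misses a set of measure at least $\ell$. With conditional probability at least $1/2$, the added process has at least $\ell(1+\ell)-1$ points in that set, because a Poisson median is at least the mean minus one.

Now condition on the superposition, and let $n$ be its size. By Sauer's lemma, the family has at most $(n+1)^d$ traces on it. Each point belongs to $\Pi$ independently with probability $1/(2+\ell)$. So a trace with at least $\ell(1+\ell)-1$ points avoids $\Pi$ with probability at most $e^{1-\ell}$. The probability in question is thus at most $2e^{1-\ell}\,\mathbb E(n+1)^d$, where $n$ is Poisson with mean $(2+\ell)M$. □
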